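# No Finite Q-Graph Attains the Non-Feedback Capacity of the Dicode Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—Huleihel, Sabag, Permuter, Kashyap and Shamai bounded the capacity of finite-state channels using test distributions on $Q$-graphs. They used the dicode erasure channel (DEC) to show that these can outperform Markov test distributions. We study how far their method can go on this channel. For every erasure probability $\epsilon\in(0,1)$ and every $N$, the best dual bound over all $Q$-graphs with $N$ nodes is strictly above the capacity without feedback. The reason is a rigidity theorem: among stationary ergodic inputs that are symmetric and have full support, only the uniform i.i.d. input leaves the decoder with finitely many posteriors. We also measure the gap. It is $\Theta(2^{-N/2}\epsilon^3)$ whenever $N\ge3$ and $\epsilon$ is below a small constant times $N^{-2}2^{-N/2}$. A graph that grows as $\epsilon\to0$ gives a closed-form bound within $O(\epsilon^5)$ of capacity. Finally, as $\epsilon\to0$, the least order at which a Markov test distribution beats the known three-node bound is $3\log_2(1/\epsilon)+O(1)$.

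**Index Terms**—Channel capacity, dicode erasure channel, dual capacity bound, finite-state channels, $Q$-graphs.

## I. Introduction

The dicode erasure channel (DEC) passes a binary input through the filter $1-D$ and erases each resulting symbol with probability $\epsilon$. It is one of the simplest finite-state models of intersymbol interference. Its capacity $\mathsf C$ without feedback is unknown.

The uniform i.i.d. input achieves the rate
$$\mathsf I=1-\frac{2\epsilon^2}{1+\epsilon},$$
and Markov inputs do slightly better [6], [7]. The feedback capacity $\mathsf C_{\rm FB}$ was found in [5] using a labeled graph on three nodes, called a $Q$-graph.

In [1], $Q$-graphs were combined with the dual capacity bound [3] to give a general method for channels without feedback. For the DEC, the three-node graph outperformed Markov test distributions of orders one and two, but its bound turned out to equal $\mathsf C_{\rm FB}$. The authors left open whether higher Markov orders do better, and they proposed the search for good graphs as a research direction. The bound was later lowered in [8] by means of delayed feedback, analytically at $\epsilon=1/2$ and numerically elsewhere.

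This paper shows that the search over graphs cannot end: **for no $\epsilon\in(0,1)$ does a finite $Q$-graph give the capacity of the DEC.** For small $\epsilon$, we also determine up to a constant factor how much a graph of a given size can achieve. As $\epsilon\to0$, the bound of [1] is $\mathsf I+(\ln 2)\epsilon^3+O(\epsilon^4)$, whereas we prove that
$$\mathsf C=\mathsf I+(3\ln2)\,\epsilon^4+O(\epsilon^5).$$
No fixed graph removes the cubic term. With $N$ nodes, its best coefficient has order $2^{-N/2}$.

The obstruction comes from output words made only of zeros and erasures, which reveal nothing about the polarity of the input. Repeating such a word can weaken the decoder's knowledge of the polarity gradually, and this creates infinitely many posteriors. A finite graph can follow the decoder only if that knowledge is lost exactly. We show that this requirement forces the input to be uniform.

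Section II gives the notation and the model. Section III recalls the dual bound and summarizes the results. Section IV shows that no finite graph is tight, and Section V measures the gap. Section VI concludes. The longer proofs are in the appendices.

## II. Notation and Model Definition

### A. Notation

Logarithms are to base two, $H_2$ is the binary entropy, and $\bar\epsilon=1-\epsilon$. We put
$$\theta=\frac{\epsilon^2}{1+\epsilon},\qquad r=\frac{\bar\epsilon}{2},$$
so that $\mathsf I=1-2\theta$. The constants in $O$, $\Omega$ and $\Theta$ are absolute. Terms $o(n)$ are uniform over the channel inputs.

### B. The DEC

Fix $\epsilon\in(0,1)$. The inputs are $X_t\in\{0,1\}$, and $X_0=s_0$ is the initial state. Independently at each time, the output is $Y_t=X_t-X_{t-1}$ with probability $\bar\epsilon$ and $Y_t={?}$ otherwise. The channel is unifilar and indecomposable, so by [2, Sec. 4.6],
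$$\mathsf C=\lim_{n\to\infty}\frac1n\max_{P(x^n)}H(Y^n|S_0=s_0)-H_2(\epsilon).\tag{1}$$

Let $U_t=X_t\oplus X_{t-1}$ indicate a transition, and let $\xi_t=2U_t-1$. The *age* $A_t$ is defined by $A_0=0$ and $A_t=(1-U_t)(A_{t-1}+1)$. The *bias* of the input at time $t$ is $b_t=\mathbb E[\xi_t|X^{t-1},Y^{t-1}]$.

## III. Main Results via the Dual Capacity Bound

### A. Dual capacity bound

A $Q$-graph consists of a finite set $\mathcal Q$ and a map $\phi:\mathcal Q\times\{-1,0,1,?\}\to\mathcal Q$. A test distribution $R(y|q)$ and an initial node $q_0$ define
$$R(y^n)=\prod_{t=1}^nR(y_t|q_{t-1}),\qquad q_t=\phi(q_{t-1},y_t).$$
The dual bound states that $\mathsf C\le\mathsf B(R)$, where
$$\mathsf B(R)=\min_{s_0,q_0}\liminf_{n\to\infty}\frac1n\max_{x^n}\mathbb E[-\log R(Y^n)\,|\,x^n,s_0]-H_2(\epsilon).\tag{2}$$
This is the bound of [1, Th. 3] whenever that theorem applies. We impose neither connectivity nor joint indecomposability, which only strengthens our lower bounds.

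Let $\mathsf B_N$ be the infimum of $\mathsf B(R)$ over all graphs with at most $N$ nodes and all test distributions on them. Let $\mathsf B^{\rm M}_k$ be the infimum over Markov test distributions of order $k$. Replacing $R$ by $(1-\gamma)R+\gamma/4$ raises (2) by at most $-\log(1-\gamma)$. Both infima are therefore unchanged if $R$ is required to be positive.

### B. The three-node Q-graph

The *status* $K_t\in\{0,1,*\}$ starts at $K_0=s_0$. The outputs $-1$, $1$ and $?$ set it to $0$, $1$ and $*$, respectively, and the output $0$ leaves it unchanged. If $K_t\ne*$, then $K_t=X_t$. On this graph, [1, Th. 9] gives
$$\mathsf B_3\le\mathsf C_{\rm FB}=1+\epsilon\log\frac{1-p}{p},\qquad\text{where } p^\epsilon=2(1-p).\tag{3}$$
Here $2p-1=\epsilon\ln2-\epsilon^2(\ln2+\tfrac12\ln^22)+O(\epsilon^3)$, so $\mathsf C_{\rm FB}=\mathsf I+(\ln2)\epsilon^3+O(\epsilon^4)$.

Let $R^\circ(y|K)$ give mass $\epsilon$ to $?$ and mass $r$ to $0$. The remaining mass $r$ goes to the only possible sign if $K\ne*$, and is split equally between the signs if $K=*$. This is the output law of the uniform i.i.d. input.

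**Lemma 1.** *For any input, even one that uses feedback,*
$$\mathbb E[-\log R^\circ(Y^n)]-nH_2(\epsilon)=n-\epsilon\sum_{t=1}^n\Pr[K_{t-1}=*]+o(n)\tag{4}$$
$$=n\mathsf I+\frac{\epsilon\bar\epsilon}{1+\epsilon}\sum_{t=1}^n\mathbb E\big[\xi_t\mathbb 1\{K_{t-1}=*\}\big]+o(n).\tag{5}$$
*For a fixed input sequence, $\Pr[K_t=*]=\epsilon g(a_t)+O(\bar\epsilon^{\,t})$, where $g(a)=\sum_{j=0}^a\bar\epsilon^{\,j}$.*

*Proof.* Put $\kappa_t=\Pr[K_t=*]$. The $t$-th output contributes $\bar\epsilon+\Pr[K_{t-1}=*,Y_t=\pm1]$ to the left side. Since $\kappa_t=\epsilon+\Pr[K_{t-1}=*,Y_t=0]$, this contribution is $1+\bar\epsilon\kappa_{t-1}-\kappa_t$. Summing gives (4). The same identity reads
$$\kappa_t=\epsilon+r\kappa_{t-1}-r\,\mathbb E\big[\xi_t\mathbb 1\{K_{t-1}=*\}\big],$$
and summing it turns (4) into (5). For a fixed input, both $\kappa_t/\epsilon$ and $g(a_t)$ obey the recursion
$$z_t=1+\bar\epsilon(1-u_t)z_{t-1},\tag{6}$$
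which gives the last claim. ∎

Let $\psi(x)=1-H_2(\frac{1+x}2)$. Its power series shows that $\psi(x)\le x^2$ and $\psi(x)\le x^2(1+x^2)/(2\ln2)$. By data processing, $D(P_{Y^n}\|R^\circ)\le\sum_t\mathbb E\psi(b_t)$. Hence (5) gives
$$H(Y^n)-nH_2(\epsilon)\ge n\mathsf I+\sum_{t=1}^n\mathbb E\Big[\frac{\epsilon\bar\epsilon}{1+\epsilon}\,b_t\mathbb 1\{K_{t-1}=*\}-\psi(b_t)\Big]+o(n).\tag{7}$$
A small constant bias $b>0$ yields $\mathsf C\ge\mathsf I+\theta\bar\epsilon b-b^2$. This recovers the known fact that $\mathsf C>\mathsf I$.

### C. Summary of main results

- Theorem 1 shows that $\mathsf B_N>\mathsf C$ for all $N$ and all $\epsilon\in(0,1)$. It rests on the rigidity statement in Theorem 2.
- Theorem 3 gives a closed-form upper bound and determines $\mathsf C$ up to $O(\epsilon^5)$.
- Theorem 4 determines $\mathsf B_N-\mathsf C$ up to a constant factor when $\epsilon$ is small in terms of $N$.
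- Theorem 5 answers the question of [1, Sec. V-C] about Markov orders, for small $\epsilon$.

The closest works are [1] and [8]. Our upper bounds are certified by potential functions, as in [1] and [4]. Small-erasure expansions for the runlength-constrained erasure channel appear in [9] and [10]. For that channel, [10] conjectures that each coefficient of a family of dual bounds settles at a finite memory. For the DEC, Theorem 4 shows that no fixed graph gives the correct cubic coefficient. The use of posteriors and of linear representations of processes goes back to Blackwell [11] and Heller [12].

The main new ingredients are the rigidity theorem and a perturbation of the run lengths that a given graph can barely detect.

## IV. Non-Tightness via Finite Sets of Posteriors

Let $\mu$ be a stationary input law. Call it *symmetric* if it is invariant under complementing all inputs. For an output word $y$ of length $n\ge0$ and positive probability, the *posterior* $\mu_y$ is the law of $(X_n,X_{n+1},\dots)$ given $Y^n=y$. The empty word gives $\mu$ itself.

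**Theorem 1.** *For every $\epsilon\in(0,1)$ and every $N\ge1$, we have $\mathsf B_N>\mathsf C$.*

The main step is the following result, proved in Appendix A.

**Theorem 2 (Rigidity).** *Let $\mu$ be stationary, ergodic and symmetric, and let it give positive probability to every finite word. If $\mu$ has finitely many posteriors, then it is the uniform i.i.d. law.*

Two lemmas, proved in Appendix B, connect this theorem to the dual bound.

**Lemma 2.** *There is a stationary capacity-achieving input $\mu$ that is symmetric, is ergodic under every power of the shift, and gives positive probability to every finite word.*

**Lemma 3.** *If $\mathsf B_N=\mathsf C$ for some $N$, then this input has finitely many posteriors.*

*Proof of Theorem 1.* If $\mathsf B_N=\mathsf C$, then Lemmas 2 and 3 and Theorem 2 show that the uniform i.i.d. input achieves capacity. This contradicts $\mathsf C>\mathsf I$. ∎

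**Remark 1.** Together with (3), Theorem 1 shows that $\mathsf C<\mathsf C_{\rm FB}$ for every $\epsilon\in(0,1)$. In [8], this was proved for $\epsilon=1/2$ and observed numerically for other values.

**Remark 2.** Using the optimal output law of the block channel $x_0^n\mapsto y^n$ independently on successive blocks shows that $\mathsf B_N\to\mathsf C$. Thus every graph is beaten by a larger one.

## V. The Gap at Small Erasure Probability

### A. The capacity

**Theorem 3.** *For every $\epsilon\in(0,1)$,*
$$\mathsf C\le1-\frac{2\epsilon^2}{1+\epsilon}+\frac{\epsilon^4(1-\epsilon)(3-\epsilon)\ln2}{(1+\epsilon)^4}.\tag{8}$$
*As $\epsilon\to0$, we have $\mathsf C=\mathsf I+(3\ln2)\epsilon^4+O(\epsilon^5)$.*

The proof is in Appendix C. The bound (8) is designed for small $\epsilon$, and near $\epsilon=1$ it is slightly worse than (3).

**Remark 3.** For each fixed delay $d$ and all small enough $\epsilon$, the bound (8) lies below the capacity with feedback delayed by $d$ steps. In that range it therefore beats any bound obtained through that delay, including the delay-two bound of [8].

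To see this, recall that the delayed-feedback capacity is the largest directed information rate of an encoder that knows $Y^{t-d}$ at time $t$ [8, Sec. II-B]. Here the directed information is $H(Y^n)-nH_2(\epsilon)$. Use bias $\epsilon/4$ when $K_{t-d}=*$ and no transition has occurred since, and bias zero otherwise. For $\epsilon\le1/2$, the biased steps have frequency at least $3^{1-d}\epsilon$. Each has $K_{t-1}=*$ and contributes at least $\epsilon^2/48$ to (7). The rate is thus at least $\mathsf I+3^{1-d}\epsilon^3/48$.

### B. Q-graphs with N nodes

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all $N\ge3$ and $0<\epsilon\le2^{-N/2}$,*
$$c\,2^{-N/2}\epsilon^3-3\epsilon^4\;\le\;\mathsf B_N-\mathsf C\;\le\;46\cdot2^{-N/2}\epsilon^3+2N^2\epsilon^4 .$$
*In particular, $\mathsf B_N-\mathsf C=\Theta(2^{-N/2}\epsilon^3)$ when $\epsilon$ is at most a sufficiently small constant times $N^{-2}2^{-N/2}$.*

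The proof is in Appendix D. It follows that, for fixed $\alpha\in(0,1)$ and $\epsilon\to0$, the least number of nodes that brings the gap down to $\epsilon^{3+\alpha}$ is $2\alpha\log(1/\epsilon)+O(1)$.

### C. Markov test distributions

**Theorem 5.** *For $k\ge1$ and $0<\epsilon\le1/4$,*
$$\frac{\bar\epsilon}{1+\epsilon}\Big(\frac{\bar\epsilon}2\Big)^{k+1}\le\mathsf B_k^{\rm M}-\mathsf I\le7\cdot2^{-k}+(k+1)^2\epsilon^4 .$$
*Consequently, as $\epsilon\to0$, the least $k$ with $\mathsf B_k^{\rm M}<\mathsf C_{\rm FB}$ is $3\log(1/\epsilon)+O(1)$.*

The proof is in Appendix E. So for small $\epsilon$, Markov distributions do improve on the bound of [1], but the smallest Markov $Q$-graph that does so has $4^k=\Theta(\epsilon^{-6})$ nodes. By Theorem 4, a general $Q$-graph with 13 nodes suffices.

## VI. Conclusions

Three nodes determine the feedback capacity of the DEC, while for $0<\epsilon<1$ no finite graph gives a tight dual bound without feedback. When $\epsilon$ is small in terms of $N$, the best gap with $N$ nodes has order $2^{-N/2}\epsilon^3$. We have not determined the decay of $\mathsf B_N-\mathsf C$ for fixed $\epsilon$ as $N\to\infty$. In that regime, the compactness argument behind Theorem 1 gives strict positivity but no rate.

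## Appendix A: Rigidity — Proof of Theorem 2

### A. A linear representation

For a binary word $w$, let $\pi(w)=\Pr[U^{|w|}=w]>0$. Let $\pi_w$ be the function $v\mapsto\pi(wv)$, and let $\mathcal H$ be the span of these functions. Define operators on $\mathcal H$, acting on the right, by $(fT_w)(v)=f(wv)$. Then $\pi_uT_w=\pi_{uw}$ and $T_wT_{w'}=T_{ww'}$.

Identify a measure on $(X_0,X_1,\dots)$ with the pair $(f_0,f_1)$, where $f_x(v)$ is the mass of $\{X_0=x,\,U^{|v|}=v\}$. By symmetry, $\mu=\frac12(\pi,\pi)$. On $\mathcal H\oplus\mathcal H$, put
$$M_0=\begin{pmatrix}T_0&0\\0&T_0\end{pmatrix},\qquad M_1=\begin{pmatrix}0&T_1\\0&0\end{pmatrix},\qquad M_{-1}=\begin{pmatrix}0&0\\T_1&0\end{pmatrix},$$
and $M_?=M_0+M_1+M_{-1}$. Let $M_y$ be the product along the word $y$. Then $\mu_y$ is the normalization of $\mu M_y$. On pairs of the form $(f,\pm f)$, the operator $M_?$ acts as $T_0\pm T_1$.

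If $w$ contains a one, then $(\pi_w,0)$ and $(0,\pi_w)$ are multiples of posteriors given by erasure-free outputs. If it does not, then $(\pi_w,\pi_w)$ is such a multiple. So there are finitely many normalized functions $\hat\pi_w=\pi_w/\pi(w)$, and $\mathcal H$ has finite dimension.

Stationarity gives
$$\pi_w=\sum_{|u|=j}\pi_{uw}\qquad\text{for all }j.\tag{9}$$
By ergodicity, $\pi(0^j)\to0$. Hence the $\pi_w$ with $w$ containing a one already span $\mathcal H$, and the posteriors span $\mathcal H\oplus\mathcal H$.

### B. A spectral constraint

We claim that for every output word $y$ there are $j\ge1$ and $c>0$ with
$$M_y^{2j}=c\,M_y^j.\tag{10}$$
Up to normalization, $M_y$ maps the finite set of posteriors, together with zero, into itself. Choose $j$ so that the $j$-th iterate of this map is idempotent, and put $M=M_y^j$. For each posterior $\beta$, the measure $\beta M$ is then zero or an eigenvector of $M$ with a positive eigenvalue.

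For every $n$, we have $\mu=\sum_{|y'|=n}P(y')\mu_{y'}$. Averaging over finitely many $n$ writes $\mu$ as a combination of all the posteriors with positive coefficients. Positive measures cannot cancel, so $\mu M$ has a nonzero component for each eigenvalue that occurs. But $\mu$ is itself a posterior, so at most one eigenvalue occurs. Since the posteriors span, (10) follows.

In particular, **all nonzero eigenvalues of $M_y$ have the same modulus.**

Apply (10) to the erasure-free output of the transition word $ww$ from $X_0=0$. The upper left block gives $T_w^{2j}=cT_w^j$ for some $j$ and $c>0$. Moreover, $T_w$ has the positive eigenvalue $\rho=c^{1/j}$, with eigenvector $\sum_{i=j}^{2j-1}\rho^{-i}\pi_{w^i}\neq0$.

Rescale $T_0$ and $T_1$ by a common positive factor, and choose $k$, so that $\Pi=T_0^k$ is a projection. The preceding facts are unaffected. Let $\mathcal W\ne\{0\}$ be the range of $\Pi$, and let $G_w$ be the restriction of $\Pi T_w\Pi=T_{0^kw0^k}$ to $\mathcal W$. Then
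$$G_wG_{w'}=G_{w0^kw'},\qquad G_{0^aw0^b}=G_0^aG_wG_0^b,\qquad G_0^k=I.$$
Each $G_w$ has a positive eigenvalue. If $G_w$ is invertible, some power of it is a positive multiple of $I$. We will use the following observation.

(★) If $c>0$ and all nonzero eigenvalues of $cI+G_v$ have the same modulus, then $G_v$ is invertible.

Otherwise both $c$ and $c+\rho$, for some $\rho>0$, would be eigenvalues.

### C. Every $G_w$ is invertible

We use induction on the number of ones in $w$. The case of no ones follows from $G_0^k=I$.

For $y=0^k\,?\,0^{2k-1}$, the operator $M_y$ acts on $\{(f,f):f\in\mathcal W\}$ as $I+G_{10^{k-1}}$. By (★), $G_1$ is invertible. This settles all words with a single one.

Now let $w$ have at least two ones, and obtain $w'$ by changing its first two ones to zeros. By induction, there is an even $j$ with $G_{w'}^j=cI$ and $G_1^j=c'I$, where $c,c'>0$. Put $z=(10^k)^j$ and
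$$u=0^k\,z\,w0^k\,(w'0^k)^{j-1}\,z,\qquad u'=0^k\,z\,(w'0^k)^{j}\,z .$$
Both words have an even number of ones. Take the erasure-free output of $u$ from $X_0=0$, and erase the two positions where $u$ and $u'$ differ. Call the result $y$.

The first nonzero symbol of $y$ forces $X_0=0$. The first observed transition after the erasures forces the two erased transition bits to be equal. Both choices are consistent with $y$, since only zeros lie between the erasures. Therefore $M_y=\operatorname{diag}(T_u+T_{u'},0)$. On $\mathcal W$,
$$T_u+T_{u'}=c'^2\big(cI+G_wG_{w'}^{j-1}\big).$$
By (★), $G_wG_{w'}^{j-1}$ is invertible, and so is $G_w$.

### D. The space $\mathcal W$ is a line

Choose $w$ to minimize the size of the set $\mathcal E=\{\hat\pi_{uw}:u\text{ a word}\}$. Let $\hat\pi_{u_0w}$ be an extreme point of its convex hull. By minimality, the functions $\hat\pi_{uu_0w}$ exhaust $\mathcal E$.

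By (9), for each $j$, the function $\hat\pi_{u_0w}$ is a convex combination with positive weights of those with $|u|=j$. Hence $\mathcal E$ is a single point, and $T_w$ has rank one. Since $G_w$ is invertible, $\dim\mathcal W=1$.

### E. The input is uniform

Each $G_w$ is now a positive number, and $G_{0^n}=1$. Let $w$ contain a one, and obtain $y$ from $0^kw0^k$ by replacing every one with $?$. On the pairs $(f,f)$ and $(f,-f)$ with $f\in\mathcal W$, the operator $M_y$ has the eigenvalues
$$\sum_{v\le w}G_v\qquad\text{and}\qquad\sum_{v\le w}(-1)^{\mathrm{wt}(v)}G_v .$$
Here $\le$ is the coordinatewise order and $\mathrm{wt}$ counts ones. The second eigenvalue has strictly smaller modulus than the first, so it is zero. Induction on $\mathrm{wt}(w)$ gives $G_w=1$ for all $w$.

Thus $\Pi T_w\Pi=\Pi$ for every $w$. It follows that $\pi(uwv)=\pi(uw'v)$ whenever $|w|=|w'|$ and both $u$ and $v$ contain $0^k$. Sum over $|u|=|v|=j$ and let $j\to\infty$. By ergodicity, the terms in which $u$ or $v$ avoids $0^k$ vanish in the limit. Hence $\pi(w)=\pi(w')$, so the transitions are uniform i.i.d. By symmetry, so are the inputs. ∎

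## Appendix B: The Optimal Input — Proofs of Lemmas 2 and 3

Put $H^*=\mathsf C+H_2(\epsilon)$. Call an input law *$p$-stationary* if it is invariant under the shift by $p$. On such laws, the output entropy rate $\bar H$ is affine and upper semicontinuous, and $H(Y^{jp})\ge jp\bar H$. By (1), $\bar H\le H^*$.

If an input block $X_1^n$ is repeated independently, the output blocks $Y_2^n$ are independent. The resulting input has $\bar H\ge H(Y_2^n)/n$. Hence
$$H(Y_2^n)\le nH^*\quad\text{for every input law.}\tag{11}$$
Repeating blocks that are optimal in (1), averaging over shifts, and passing to a limit gives a stationary $\mu$ with $\bar H=H^*$.

### A. Proof of Lemma 2

We first show that, for each $p$, the optimal $p$-stationary law is unique. The proof is a version of Landau's argument against phase coexistence in one dimension.

The optimal laws form a compact face of the set of $p$-stationary laws. If there were more than one, there would be two, $\mu_1\ne\mu_2$, that are ergodic for the shift by $p$. Neither charges a constant sequence, because $\mathsf C>0$. A nonconstant input is determined by its differences, so their output laws differ.

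Let $\ell$ be a multiple of $p$, let $n=32\ell$, and let $J$ be uniform on $\{1,\dots,32\}$. Draw the first $J\ell$ inputs from $\mu_1$ and the rest independently from $\mu_2$. Discarding the first output of each part costs at most two bits, so $H(Y_2^n|J)\ge nH^*-4$. By the ergodic theorem and Fano's inequality, $I(J;Y_2^n)\to5$ as $\ell\to\infty$. This contradicts (11).

Uniqueness implies that $\mu$ is symmetric and is ergodic under every power of the shift.

Suppose now that a transition word $w$ of length $m$ has probability zero. Cut the input into blocks of length $m+1$. Independently with probability $\delta$, overwrite each block by a fixed word whose internal transitions are $w$. Let $F_j$ indicate that block $j$ is overwritten, and let $Y'$ be the new output over $k$ blocks.

An overwritten block changes at most $m+2$ outputs. With probability $\delta\bar\epsilon^{\,m}$, the word $w$ is seen in block $j$, which proves that $F_j=1$. Therefore
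$$H(Y')\ge H(Y'|F^k)+\sum_{j=1}^kI(F_j;Y')\ge k(m+1)H^*+k\delta\Big(\bar\epsilon^{\,m}\log\frac1\delta-2(m+2)\Big).$$
For small $\delta$, the new input has $\bar H>H^*$, a contradiction. So every transition word has positive probability, and by symmetry so does every input word. ∎

### B. Proof of Lemma 3

For a given graph, let $\mathcal J$ be the compact set of stationary laws of $(Y_t,Q_t)_{t\in\mathbb Z}$ in which $Y$ is the output of $\mu$ and $Q_t=\phi(Q_{t-1},Y_t)$.

Bound the maximum in (2) from below by the mean under $\mu$. Along a subsequence that attains the lower limit, the time averages of the law of $(Y,Q)$ have a limit point in $\mathcal J$. Since cross-entropy is at least entropy,
$$\mathsf B(R)+H_2(\epsilon)\ge\min_{\mathcal J}H(Y_1|Q_0).$$
There are finitely many graphs with at most $N$ nodes. So if $\mathsf B_N=\mathsf C$, some graph and some law in $\mathcal J$ satisfy $H(Y_1|Q_0)\le H^*$.

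Under this law, the pair process has entropy rate $H^*$, because $Q^n$ is a function of $(Q_0,Y^n)$. Hence, for every $n$,
$$nH^*=H(Y^n|Y_{\le0})=H(Y^n|Y_{\le0},Q_{\le0})\le H(Y^n|Q_0)\le nH(Y_1|Q_0)\le nH^* .$$
Equality holds throughout. The law of $Y_1^\infty$ given $Y_{\le0}$ is therefore almost surely its law given $Q_0$, and so takes finitely many values.

This law determines the law $\beta$ of $X_0^\infty$ given $Y_{\le0}$, since future erasures are independent and $X_0^\infty$ is almost surely nonconstant. Let $\mathcal F$ be the finite set of values that $\beta$ takes with positive probability. By stationarity, $\mathcal F$ is closed under Bayes updating by any possible output.

The update by an erasure is the shift. Iterating it gives an element of $\mathcal F$ that is $p$-stationary for some $p$. This element is absolutely continuous with respect to $\mu=\mathbb E\beta$, so it equals $\mu$ by ergodicity. Thus $\mu\in\mathcal F$, and every posterior $\mu_y$ lies in $\mathcal F$. ∎

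## Appendix C: The Capacity Expansion — Proof of Theorem 3

### A. Bounds from counters

A *counter* is a finite automaton with state $V_t$ and a weight function $\omega$. It moves from $v$ to the states $v0$, $v1$ and $v?$ on the outputs $0$, $\pm1$ and $?$, respectively. We require that, for every input sequence,
$$\sum_{t<n}\mathbb E\,\omega(V_t)\le\sum_{t<n}g(a_t)+o(n).\tag{12}$$
For a function $h$ on the states, put
$$Ph(v)=rh(v0)+rh(v1)+\epsilon h(v?),\qquad\nabla h(v)=h(v0)-h(v1).$$

**Lemma 4.** *For every counter and every $h$, some test distribution on the nodes $(V_t,K_t)$ satisfies $\mathsf B(R)\le\max_v\Gamma(v)$, where*
$$\Gamma(v)=1-\epsilon^2\omega(v)+\bar\epsilon\log\frac{2^{h(v0)}+2^{h(v1)}}2+\epsilon h(v?)-h(v).$$
*Moreover, $\Gamma\le1-\epsilon^2\omega+Ph-h+\frac{\bar\epsilon\ln2}8(\nabla h)^2$.*

*Proof.* Give mass $\epsilon$ to $?$. Divide $\bar\epsilon$ between zero and a transition in the ratio $2^{h(v0)}:2^{h(v1)}$, and assign the sign as $R^\circ$ does. For either value of $u_t$,
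$$\mathbb E\Big[\log\frac{R^\circ(Y_t|K_{t-1})}{R(Y_t|V_{t-1},K_{t-1})}+h(V_t)-h(v)\,\Big|\,V_{t-1}=v\Big]=\Gamma(v)-1+\epsilon^2\omega(v).$$
Sum over $t$, add (4), and use (12). The last claim follows from $\ln\cosh x\le x^2/2$. ∎

Call a state *regular* if $\nabla\omega(v)=\omega(v)$ and $\bar\epsilon\,\omega(v1)+\epsilon\,\omega(v?)=1$. If all states are regular, then $\mathbb E\,\omega(V_t)$ obeys (6), so (12) holds. At a regular state, $P\omega=1+r\omega$. The choice $h=-2\theta\omega+f$ then gives
$$1-\epsilon^2\omega+Ph-h=\mathsf I+Pf-f.\tag{13}$$

### B. The upper bound

On the positive integers, put $v0=v+1$, $v1=v?=1$ and $\omega(v)=v$. All states are regular. Let $h(v)=-2\theta v+f(v)$, where
$$f(v)=\lambda\Big(\frac{v^2}{1-r}+\frac{2rv}{(1-r)^2}\Big),\qquad\lambda=\frac{\bar\epsilon\theta^2\ln2}2 .$$
Direct substitution gives $Pf-f=\lambda(m_2-v^2)$, where
$$m_2=\frac{1+r}{(1-r)^2}=\frac{2(3-\epsilon)}{(1+\epsilon)^2}.$$

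Let $L$ minimize the convex quadratic $h$ over the positive integers. Truncate the automaton at $L$, so that the output $0$ leaves it at $L$. This only lowers $V_t$, so (12) persists. It also does not increase $Ph(L)$.

For all $v\le L$, we now have $-2\theta v\le\nabla h(v)\le0$. So the quadratic term in Lemma 4 is at most $\lambda v^2$. Hence $\Gamma\le\mathsf I+\lambda m_2$, which is (8).

### C. The lower bound

Use the bias $b_t=(\epsilon^2\ln2)\,g(A_{t-1})$, which lies in $[0,\epsilon]$. By (7), Lemma 1 and the second bound on $\psi$,
$$\mathsf C\ge\mathsf I+\frac{\ln2}2\,\epsilon^4(1-O(\epsilon))\,\mathbb E\,g(A)^2,$$
where $A$ is the stationary age. The mean run length is at most two, so $\Pr[A=a]\ge r^a/2$. Also $g(a)\ge(a+1)\bar\epsilon^{\,a}$. Thus
$$\mathbb E\,g(A)^2\ge\frac12\sum_{a\ge0}(a+1)^2(\bar\epsilon^{\,3}/2)^a=6-O(\epsilon).\qquad∎$$

## Appendix D: Graphs with N Nodes — Proof of Theorem 4

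By Theorem 3, $\mathsf I\le\mathsf C\le\mathsf I+3\epsilon^4$. It therefore suffices to estimate $\mathsf B_N-\mathsf I$. The hypothesis gives $\epsilon<1/2$ and $\bar\epsilon^{\,-(N+1)}=O(1)$.

### A. The upper bound

Take the states $0,\dots,L,\circ,\dagger$, with weights $\omega(v)=v/\bar\epsilon$ for $0\le v\le L$, $\omega(\circ)=0$ and $\omega(\dagger)=1/\epsilon$. Start at $0$, and let
$$(v0,\,v1,\,v?)=\begin{cases}(v+1,\ 1,\ \circ),&0\le v<L,\\(v,\ 0,\ \dagger),&v\in\{L,\circ,\dagger\}.\end{cases}$$
Every state is regular. The status is $*$ exactly in the states $\circ$ and $\dagger$, so the $Q$-graph has at most $2L+4$ nodes.

For $L=0$, the state $\circ$ is never reached and three nodes remain. In that case, $h(0)=0$ and $h(\dagger)=\log\frac{1-p}p$ recover (3) from Lemma 4.

For general $L$, take $h=-2\theta\omega+f$, with
$$f(v)=8\epsilon^32^{v-L},\qquad f(\circ)=8\epsilon^3,\qquad f(\dagger)=4\epsilon^2 .$$
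Since $|\nabla f|\le4\epsilon^2$, Lemma 4 and (13) give
$$\Gamma\le\mathsf I+Pf-f+\theta^2\omega^2+4\epsilon^4.$$
At $\dagger$, we have $Pf-f\le f(0)-\epsilon^2$ and $\theta^2\omega^2\le\epsilon^2$. At every other state, $Pf-f\le f(0)+8\epsilon^4$ and $\theta^2\omega^2\le2L^2\epsilon^4$. Hence
$$\mathsf B(R)\le\mathsf I+8\cdot2^{-L}\epsilon^3+(2L^2+12)\epsilon^4 .$$
Taking $L=\max\{0,\lfloor N/2\rfloor-2\}$ proves the upper bound.

### B. The lower bound

Fix a graph with at most $N$ nodes, a positive $R$, and $(s_0,q_0)$. We construct an input against them.

*1) Classes of nodes.* Assign each node $q$ to a class $\mathcal Q_K$, $K\in\{0,1,*\}$, for which $R^\circ(\cdot|K)$ is nearest to $R(\cdot|q)$ in $\ell_1$. The three reference distributions are at least $\bar\epsilon/2$ apart, so
$$\|R(\cdot|q)-R^\circ(\cdot|K)\|_1\ge1/8\qquad\text{for }q\notin\mathcal Q_K.\tag{14}$$
By symmetry, assume that $m=|\mathcal Q_0|\le|\mathcal Q_1|$. With $m_*=|\mathcal Q_*|$, we have $2m+m_*\le N$.

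Put $\zeta(q)=\phi(q,0)$, and let $p_1,p_2,\dots$ be the lengths of the cycles of $\zeta$ contained in $\mathcal Q_0$. Let $J=m-\sum_iJ_i$, where the $J_i$ are independent and uniform on $\{1,\dots,p_i\}$. Define
$$\chi_a=\Pr[J+1=a]-\Pr[J=a].$$
Then $\sum_a|\chi_a|\le2$, and $\chi_a=0$ for $a>m+1$.

If the path $q,\zeta q,\zeta^2q,\dots$ stays in $\mathcal Q_0$, it enters its cycle within $m-\sum_ip_i$ steps. Both $\zeta^Jq$ and $\zeta^{J+1}q$ are then uniform on that cycle. For such $q$,
$$\sum_{a:\ \zeta^aq=q'}\chi_a=0\qquad\text{for every }q'.\tag{15}$$

*2) The input.* Let $\eta=\delta\epsilon2^{-N/2}$, where $\delta$ is a small absolute constant. Define
$$S(a)=2^{-a}\Big(1-\eta\sum_{j<a}(2/\bar\epsilon)^j\chi_j\Big),\qquad b(a)=\frac{\eta\chi_a}{\bar\epsilon^{\,a}S(a)} .$$
Since $\eta2^m\le\delta\epsilon$, we have $S(a)=2^{-a}(1+O(\delta))$ and
$$\sum_a2^{-a}|b(a)|=O(\eta),\qquad\sum_a|b(a)|=O(\eta2^m).\tag{16}$$
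Use the bias $b(A_{t-1})$ when $X_{t-1}=0$, and bias zero when $X_{t-1}=1$. Since $S(a+1)=S(a)(1-b(a))/2$, a run of zeros reaches age $a$ with probability $S(a)$.

Call a run of zeros together with the next run of ones a *round*. Its mean length $\tau$ is at most five. By Lemma 1, the expected contribution of a round to the second term of (5) is
$$\theta\bar\epsilon\sum_aS(a)b(a)g(a)=\theta\bar\epsilon\eta\sum_a\chi_a\sum_{j=0}^a\bar\epsilon^{\,-j}=\theta\eta\,\mathbb E\,\bar\epsilon^{\,-J}\ge\theta\eta .$$
Bounding the maximum in (2) by the mean under this input, we obtain
$$\mathsf B(R)\ge\mathsf I+\frac{\theta\eta}\tau+\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\log\frac{R^\circ(Y_t|K_{t-1})}{R(Y_t|Q_{t-1})},\tag{17}$$
where $(s_0,q_0)$ is taken to attain the minimum in (2). It remains to show that the last term cannot cancel the gain.

*3) Phrases.* Cut the output after every symbol other than $0$. Within a phrase, the status $K$ is constant and the nodes are $q,\zeta q,\zeta^2q,\dots$.

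Consider the phrase that starts after time $t$. If $t=0$ or $Y_t=\pm1$, condition on everything up to time $t$. If $Y_t={?}$, condition on this erasure and on everything up to time $t-1$, but not on $U_t$.

Let $\nu(q',y)$ be the expected number of times the phrase emits $y$ from node $q'$. Put $\nu(q')=\sum_y\nu(q',y)$ and $P_{q'}=\nu(q',\cdot)/\nu(q')$. Let $\nu^\circ$ denote the same counts when the bias is zero. Then $\nu^\circ(q',y)=\nu^\circ(q')R^\circ(y|K)$ and $\sum_{q'}\nu^\circ(q')\le2$.

The expected contribution of the phrase to the sum in (17) is
$$\Lambda=\sum_{q'}\nu(q')D\big(P_{q'}\|R(\cdot|q')\big)-\mathcal L,$$
where
$$\mathcal L=\sum_{q'}\nu(q')D\big(P_{q'}\|R^\circ(\cdot|K)\big)\le2\sum_{q',y}\frac{(\nu(q',y)-\nu^\circ(q',y))^2}{\nu^\circ(q',y)}.\tag{18}$$
The sums run over pairs that can occur, and the inequality follows from $1-1/x\le\ln x\le x-1$.

A phrase, together with a preceding erased step, meets each age of a run of zeros at most once. The likelihood ratio of the inputs involved, relative to zero bias, is therefore a product of factors $1\pm b(a)$ with distinct $a$. By (16),
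$$\nu(q',y)=\big(1+O(\eta2^m)\big)\nu^\circ(q',y).\tag{19}$$
There are three cases.

*Case 1: the path from $q$ leaves $\mathcal Q_K$.* Within $N$ steps it visits a node $q'\notin\mathcal Q_K$, so $\nu(q')=\Omega(2^{-N})$. By (14), (19) and Pinsker's inequality, this node contributes $\Omega(2^{-N})$ to the first term of $\Lambda$. By (18) and (19), $\mathcal L=O(\delta^2\epsilon^2)=O(\delta^22^{-N})$. Thus $\Lambda\ge0$ for small $\delta$.

*Case 2: $K\ne*$ and the path stays in $\mathcal Q_K$.* If $K=1$, the phrase is unbiased. If $K=0$, it reaches age $a$ with probability $\bar\epsilon^{\,a}S(a)$. Its total bias at $q'$ is then
$$\sum_{a:\ \zeta^aq=q'}\bar\epsilon^{\,a}S(a)b(a),$$
which is zero by (15). In both cases $P_{q'}=R^\circ(\cdot|K)$ for all $q'$, so $\Lambda\ge0$.

*Case 3: $K=*$ and the path stays in $\mathcal Q_*$.* Let $i=A_{t-1}$. Under zero bias, age $a$ of a run of zeros is met with probability at most $2^{i-a}$. The factor $1\pm b(a)$ then affects at most two steps of the phrase on average. For small $\delta$, we have $|\prod(1\pm b(a))-1|\le2\sum|b(a)|$. Hence
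$$\|\nu-\nu^\circ\|_1\le4\sum_a2^{i-a}|b(a)|=O(\eta2^i).$$
Every node on the path has $\nu^\circ(q')=\Omega(2^{-m_*})$. So every relative error $|\nu(q',y)/\nu^\circ(q',y)-1|$ is $O(\eta2^{i+m_*})$. For $y={?}$, this uses $\nu(q',?)=\epsilon\nu(q')$.

The sum in (18) is at most the largest relative error times $\|\nu-\nu^\circ\|_1$. Combining these estimates with (19) gives
$$-\Lambda\le\mathcal L=O\big(\eta^2\min\{2^{i+m_*},2^m\}\min\{2^i,2^m\}\big).$$

*4) Summation.* On average, a round contains $O(\epsilon2^{-i})$ erasures at times with $A_{t-1}=i$. Also,
$$\sum_{i\ge0}2^{-i}\min\{2^{i+m_*},2^m\}\min\{2^i,2^m\}\le(m_*+3)2^m\le3\cdot2^{N/2}.$$
The expected loss per round is therefore $O(\epsilon\eta^22^{N/2})=O(\delta\epsilon^2\eta)$. The unfinished phrase at time $n$ contributes $o(n)$, because $R$ is positive. Since $\theta\ge\epsilon^2/2$, a small enough $\delta$ in (17) gives
$$\mathsf B(R)\ge\mathsf I+\frac{\epsilon^2\eta}{20}=\mathsf I+\frac{\delta}{20}\,2^{-N/2}\epsilon^3 .\qquad∎$$

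## Appendix E: Markov Test Distributions — Proof of Theorem 5

For the lower bound, use the uniform i.i.d. input. The last $k$ outputs determine the status unless they are all zero. In that case, by symmetry, the best order-$k$ prediction is $R^\circ(\cdot|*)$. It loses one bit relative to $R^\circ$ exactly when the status is not $*$ and a transition is observed. The stationary probability of this event is $\frac{\bar\epsilon}{1+\epsilon}r^{k+1}$.

For the upper bound, use the counter of Appendix C-B, truncated at $L=k+1$. The last $k$ outputs determine $V_t$, and they determine $K_t$ unless $V_t=L$. In that state, split the transition mass equally between the signs, at a cost of at most one bit per observed transition. The proof of Lemma 4 then applies with $h(v1)$ replaced by $h(v1)+e_v$ in both $R$ and $\Gamma$, where $e_v=\mathbb 1\{v=L\}$.

Take $h=(h_1+h_2)/2$, where
$$h_1(v)=-4\theta v,\qquad 2^{h_2(v)}=1+\beta(2^{v-1}-1),\qquad\beta=\frac7{2^k-1}.$$
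By the Cauchy–Schwarz inequality, the logarithm in $\Gamma$ is at most the mean of the corresponding logarithms for $h_1$ and $h_2$, with $2e_v$ assigned to $h_2$. Treating $h_1$ as in (13), where truncation adds $2\theta re_v\le\epsilon^2e_v$, we obtain
$$\Gamma(v)\le\mathsf I+L^2\epsilon^4+\epsilon^2e_v+\frac12\Big(\log\frac{2^{h_2(v0)}+4^{e_v}}2-h_2(v)\Big).$$
For $v<L$, the fraction equals $2^{h_2(v)}+\beta/2$, so the last term is at most $\beta/2\le7\cdot2^{-k}$. For $v=L$, the last term is $\frac12\log\frac34<-\epsilon^2$. This proves the upper bound.

Comparing both bounds with $\mathsf C_{\rm FB}=\mathsf I+(\ln2)\epsilon^3+O(\epsilon^4)$ gives the final claim. ∎
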